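\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{\Large\bf A Short Proof of Model Selection Consistency\\
for Sparse Ising Models with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Ising model whose interactions depend on covariates can be fitted by one
$\ell_1$-penalized logistic regression per node. The main theorem of Cheng, Levina,
Wang and Zhu states that this estimator is unique, $\ell_2$ consistent and sign
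consistent. We give a short proof, which uses only the optimality conditions, an
elementary property of the logistic function and Bernstein's inequality. The Taylor
remainder is bounded linearly in the estimation error, so no localization is needed,
and the assumptions on the population information matrix are never transferred to its
sample version. The proof also reduces the dependence of the sample size on the
sparsity $d$ from $d^3$ to $d^2$, up to a logarithmic factor. The original statement
leaves out an upper bound on the penalty that its proof uses. We show that the
statement is false without such a bound, and prove it under a weaker one that is
optimal up to a logarithmic factor.
\end{abstract}

\section{Introduction}

A standard way to learn the graph of a Markov network is to regress each variable on
the others with an $\ell_1$ penalty. The method was analyzed by \citet{MB06} for
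Gaussian data and by \citet{RWL10} for binary data. \citet{CLWZ12} extended it to Ising
models whose parameters are linear functions of random, possibly unbounded, covariates.
Their Theorem~1 gives model selection consistency under conditions on the population
information matrix.

The proof of that theorem follows \citet{RWL10}. It uses the primal--dual witness method
of \citet{Wainwright09}: solve the problem on the true support, then check that the
result solves the full problem. Besides a bound on the score, the check has three
stages. A convexity argument on a sphere first localizes the restricted solution near
the truth. The Taylor remainder of the gradient is then bounded by the squared
estimation error. These two stages require eigenvalue and incoherence conditions on
sample matrices, so a third stage derives them from the population conditions, by
concentration in matrix norms and a perturbation analysis of an inverse.
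\citet{CLWZ12} refer to \citet{RWL10} for the third stage.

Other work has streamlined the first two stages. \citet{Bach10} treats logistic
regression with a fixed bounded design through self-concordance. \citet{LST15} and
\citet{LSRC15} give deterministic theorems for general smooth losses, which again bound
the error first and the remainder afterwards. All three place their assumptions on the
sample Hessian. To apply them here, one still needs the third stage and an argument for
unbounded covariates.

Our proof has none of the three stages. The remainder of the logistic gradient is
controlled by the inner product of the estimation error with the change in the gradient,
and the optimality conditions bound this inner product \emph{linearly} in the error.
The sampling error of the Hessian also acts linearly. Both can therefore be absorbed in
one scalar inequality for the distance between the gradient and its population
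linearization. The $\ell_2$ bound and the absence of false selections follow from this
inequality together. The only probabilistic input is that finitely many scalar averages
are close to their means.

The separate ingredients are known. Apart from the witness method, we use an inequality
for the logistic function that is a form of the self-concordance of \citet{Bach10}; it
also follows from \citet[Lemma~9]{FACF20}. The bound on the inner product is the basic
inequality for the symmetrized Bregman divergence in \citet[Lemma~1]{HZ12}. Entrywise
comparison of sample and population matrices is familiar from the linear lasso
\citep{vdGB09}, as is the uniqueness argument through fitted values
\citep{Tibshirani13}. Our contribution is to combine them so that the three stages
become unnecessary. We include a proof of each ingredient.

Section~\ref{sec:model} recalls the model and the estimator. Section~\ref{sec:asymp}
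states the result and derives the theorem of \citet{CLWZ12} from it.
Section~\ref{sec:penalty} shows that an upper bound on the penalty cannot be avoided,
and Section~\ref{sec:discuss} closes with some remarks. The main proof is in the
Appendix.

\section{The Ising model with covariates}
\label{sec:model}

\subsection{Model set-up}

We observe $n$ independent copies of $(x,y)\in\mathbb{R}^p\times\{0,1\}^q$, where
$p\ge1$, $q\ge2$ and
\[
P(y\mid x)\ \propto\ \exp\Big(\sum_{j\le k}(\theta^*_{jk0}+x^T\theta^*_{jk})\,y_jy_k\Big).
\]
Following the asymptotic analysis of \citet{CLWZ12}, we fix the intercepts
$\theta_{jj0}$ at zero in both the model and the estimator. For node $j$, let $z_j$ be
the vector of the $(p+1)q-1$ predictors $x_l$, $y_k$ and $x_ly_k$, with $1\le l\le p$
and $k\ne j$, and let $\theta_j^*$ collect their coefficients. With
$\sigma(t)=1/(1+e^{-t})$, the model gives
\begin{equation}\label{eq:logistic}
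P(y_j=1\mid x,y_{\backslash j})=\sigma(\eta_j),\qquad \eta_j=z_j^T\theta_j^* .
\end{equation}

\subsection{Fitting the model}

Write $\En$ for the average over the sample. The estimator $\hat\theta_j$ is a solution
of
\begin{equation}\label{eq:lasso}
\min_\theta\ \ell_j(\theta)+\lambda_n\|\theta\|_1,\qquad
\ell_j(\theta)=\En\big[\log(1+e^{z_j^T\theta})-y_jz_j^T\theta\big].
\end{equation}
The loss is nonnegative and convex, with gradient
$\nabla\ell_j(\theta)=\En[z_j\{\sigma(z_j^T\theta)-y_j\}]$. A vector $\theta$ solves
\eqref{eq:lasso} if and only if, for every coordinate $k$,
\begin{equation}\label{eq:kkt}
|\nabla_k\ell_j(\theta)|\le\lambda_n,\qquad\text{and}\qquad
\nabla_k\ell_j(\theta)=-\lambda_n\,\mathrm{sign}(\theta_k)\ \text{ if }\theta_k\ne0 .
\end{equation}

\section{Asymptotics: consistency of model selection}
\label{sec:asymp}

Let $\cS_j$ be the support of $\theta_j^*$, let $d=\max_j|\cS_j|\ge1$, and put
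\[
L=\log p+\log q,\qquad I_j^*=\E[\sigma'(\eta_j)z_jz_j^T],\qquad U_j^*=\E[z_jz_j^T].
\]
For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\Lambda_{\min}$
and $\Lambda_{\max}$ are the extreme eigenvalues. The assumptions are those of
\citet{CLWZ12}; the first two are imposed at every node $j$, on the blocks of $I_j^*$.
\begin{description}
\item[A1] $\|I^*_{\cS_j^c\cS_j}(I^*_{\cS_j\cS_j})^{-1}\|_\infty\le1-\alpha$, where
$\alpha\in(0,1]$.
\item[A2] $\Lambda_{\min}(I^*_{\cS_j\cS_j})\ge\Dmin>0$ and
$\Lambda_{\max}(U_j^*)\le\Dmax$.
\item[A3] $P(\|x\|_\infty\ge M)\le\exp(-M^\delta)$ for all $M\ge M_0$, where $\delta>0$.
\end{description}
Enlarging $M_0$ preserves A3, so we take $M_0\ge1$.

\begin{theorem}\label{thm:main}
Assume A1--A3 and let $\delta^*=\delta/(\delta+2)$. There is a constant $C$, depending
only on $\alpha,\Dmin,\Dmax$ and $\delta$, such that if
\begin{align}
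(\lambda_n^2n)^{\delta^*}&\ \ge\ CL, \label{eq:lower}\\
\lambda_nd\,\{M_0+(\log 2d)^{1/\delta}\}&\ \le\ 1/C, \label{eq:upper}
\end{align}
then, with probability at least $1-\exp\{-\alpha^2(\lambda_n^2n)^{\delta^*}/300\}$, the
following hold simultaneously for $j=1,\dots,q$.
\begin{enumerate}
\item Uniqueness: problem \eqref{eq:lasso} has exactly one solution $\hat\theta_j$.
\item $\ell_2$ consistency:
$\|\hat\theta_j-\theta_j^*\|_2\le5\lambda_n\sqrt d/\Dmin$.
\item Sign consistency: $\hat\theta_j$ vanishes outside $\cS_j$, and has the sign of
$\theta_j^*$ in each coordinate where $\theta_j^*$ has absolute value at least
$10\lambda_n\sqrt d/\Dmin$.
\end{enumerate}
\end{theorem}

\citet{CLWZ12} state the same three conclusions, with a probability bound of the same
form and an unspecified $\delta^*\in(0,1)$. Their conditions involve an auxiliary
sequence $M_n$:
\begin{equation}\label{eq:original}
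M_n\ge(C_1\lambda_n^2n)^{\frac1{1+\delta}},\qquad
\lambda_n\ge C_1M_n\sqrt{L/n},\qquad
n\ge C_2M_n^2d^3L .
\end{equation}
We have numbered their generic constants. In their argument $M_n$ bounds the entries of
$z_j$, which include the $y_k$, so $M_n\ge1$.

Their proof uses one restriction that is missing from \eqref{eq:original}. It sets
$\lambda_n$ equal to a constant times $M_n\sqrt{L/n}$, and its Lemmas~3 and~4 require
$\lambda_ndM_n$ to be small. Section~\ref{sec:penalty} shows that the statement is false
if $\lambda_n$ is subject to \eqref{eq:original} alone. The next corollary recovers
their theorem under either form of the restriction.

\begin{corollary}[Theorem 1 of Cheng et al.]\label{cor:original}
Assume A1--A3 and \eqref{eq:original}, with $M_n\ge1$ and $C_1\ge\max(2,\sqrt C)$. Then
the conclusions of Theorem~\ref{thm:main} hold, with the probability stated there,
whenever $\lambda_n$ satisfies \eqref{eq:upper}. Condition \eqref{eq:upper} is automatic
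in each of the following cases:
\begin{enumerate}
\item[(a)] $\lambda_n\le AM_n\sqrt{L/n}$ for a constant $A$, and $C_2$ is large enough
in terms of $A,C,M_0,\delta$;
\item[(b)] $M_n\ge M_0$ and $\lambda_ndM_n\le1/(2C)$.
\end{enumerate}
\end{corollary}

\noindent\textit{Proof of Corollary~\ref{cor:original}.}
The first condition in \eqref{eq:original} gives $M_n^{2+\delta}\ge\lambda_n^2n$.
Together with the second, this yields
\[
M_n^\delta\ \ge\ (\lambda_n^2n)^{\delta^*}\ \ge\ \lambda_n^2n/M_n^2\ \ge\ C_1^2L,
\]
which contains \eqref{eq:lower}. In case (a), the third condition gives
$\lambda_nd\le A/\sqrt{C_2d}$. Since $\{M_0+(\log2d)^{1/\delta}\}/\sqrt d$ is bounded in
$d$, \eqref{eq:upper} follows. In case (b), $2d\le4pq\le(pq)^3$ gives
$\log 2d\le3L\le M_n^\delta$, so the left side of \eqref{eq:upper} is at most
$2\lambda_ndM_n$. \eop

For fixed $M_0$, Theorem~\ref{thm:main} admits a choice of $\lambda_n$ once $n$ exceeds
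a constant times $d^2(\log2d)^{2/\delta}L^{1+2/\delta}$. By the last display,
\eqref{eq:original} requires $n$ to be at least of order $d^3L^{1+2/\delta}$. Also, $C$
does not involve $M_0$. Thus $M_0$ may grow with $p$, as it must for independent
standard Gaussian covariates.

\section{Effect of a large penalty}
\label{sec:penalty}

Upper bounds on the penalty also appear in the theorems of \citet{Bach10},
\citet{LST15} and \citet{LSRC15}. The following example, which is not used in the proof
of Theorem~\ref{thm:main}, shows that selection can fail when $\lambda_n$ is of order
$1/d$.

\begin{proposition}\label{prop:example}
For every sufficiently large $d$ there is a model of sparsity $d$ with the following
properties. It satisfies A1--A3 with $\alpha=1/2$, $\Dmin=1/8$, $\Dmax=1210$, $M_0=26$
and any $\delta>0$. If $\lambda_n=1/d$, then almost surely, for all large $n$, every
solution of \eqref{eq:lasso} for $j=1$ has a nonzero coordinate outside $\cS_1$.
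\end{proposition}

Fix such a model, and take $\delta=3$ and $M_n=(C_1\lambda_n^2n)^{1/4}$. Then
\eqref{eq:original} holds for all large $n$, whatever the constants, and
$\lambda_n^2n\to\infty$. Yet sign consistency fails. The example also shows that the
dependence of \eqref{eq:upper} on $d$ is optimal up to the logarithm.

\medskip
\noindent\textit{Proof of Proposition~\ref{prop:example}.}
Take $q=2$ and $p=d+1$. Let $V$ be uniform on $\{\pm1,\pm2\}$. Independently of $V$, let
$\zeta_1,\dots,\zeta_d$ be independent uniform signs, with average $\bar\zeta$. Let $f$
be odd, with $f(1)=24$ and $f(2)=-25$, and set
\[
x_k=V/\sqrt d+\zeta_k-\bar\zeta\quad(k\le d),\qquad x_{d+1}=f(V).
\]
Let the first $d$ coordinates of $\theta^*_{11}$ equal $\beta/\sqrt d$, where
$\beta=\log3$, and let all other parameters vanish. Then $\eta_1=\beta V$, the set
$\cS=\cS_1$ indexes $x_1,\dots,x_d$, and $y_2$ is a fair coin independent of $(x,y_1)$.
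Since $\cS_2$ is empty, the conditions on $I_2^*$ are vacuous.

The weight $w=\sigma'(\beta V)$ equals $3/16$ if $|V|=1$ and $9/100$ if $|V|=2$. Hence
$\E[wV]=\E[wVf(V)]=0$. The rows of $I^*_{\cS^c\cS}$ for $x_{d+1}$, $y_2$ and
$x_{d+1}y_2$ therefore vanish. For $k\le d$, the row for $x_ky_2$ is half of row $k$ of
$I^*_{\cS\cS}$. This gives A1. The eigenvalues of $I^*_{\cS\cS}$ are $\E[wV^2]$ and
$\E[w]$, both above $1/8$. The second moment matrix of $(1,x)$ has norm at most
$\E[1+V^2+f(V)^2]+1=605$, and each $U_j^*$ has norm at most twice this. This gives A2.
Finally, A3 holds because $\|x\|_\infty\le25$.

Let $\theta(h)$ equal $(\beta-h)/\sqrt d$ on $\cS$ and zero elsewhere. The gradient of
$\E\ell_1$ at $\theta(h)$ equals $G(h)/\sqrt d$ in each coordinate of $\cS$, and $H(h)$
in the coordinate of $x_{d+1}$. Here $G$ and $H$ do not depend on $d$:
\begin{align*}
G(h)&=\E\big[V\{\sigma((\beta-h)V)-\sigma(\beta V)\}\big]=-\tfrac{219}{800}h+O(h^2),\\
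H(h)&=\E\big[f(V)\{\sigma((\beta-h)V)-\sigma(\beta V)\}\big]=\tfrac{99}{80}h^2+O(h^3).
\end{align*}
For large $d$ there is thus a small $h>0$ with $G(h)=-1/\sqrt d$ and $H(h)>G(h)^2=1/d$.
On vectors supported in $\cS$, the function $\E\ell_1(\theta)+\|\theta\|_1/d$ is
strictly convex, and by the optimality conditions its minimizer is $\theta(h)$.

The data take finitely many values, so almost surely $\ell_1$ and $\nabla\ell_1$
converge to their expectations locally uniformly. By convexity, the minimizers of
\eqref{eq:lasso} among vectors supported in $\cS$ converge to $\theta(h)$. At these
minimizers, the $x_{d+1}$ coordinate of $\nabla\ell_1$ tends to $H(h)>\lambda_n$. They
therefore violate \eqref{eq:kkt} for large $n$. \eop

\section{Summary and Discussion}
\label{sec:discuss}

The consistency theorem of \citet{CLWZ12} reduces to one linear inequality and one
application of Bernstein's inequality. Assumptions A1 and A2 are used only for the
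population matrices on which they are imposed, and only the diagonal of $U_j^*$ plays a
role. The Ising structure enters only through \eqref{eq:logistic}, so the same proof
applies to other logistic regressions with random design. We do not know whether the
term $(\log 2d)^{1/\delta}$ in \eqref{eq:upper} is needed for unbounded covariates.

\section*{Appendix: Proof of Theorem~\ref{thm:main}}

We write $\lambda=\lambda_n$ and drop the node index, except on $y_j$. From now on $z_k$
denotes the $k$th coordinate of $z$. Put
\[
\xi=\max(1,\|x\|_\infty),\qquad
\gamma=\frac{\min(1,\alpha\Dmin/30)}{d},\qquad K=\frac\gamma\lambda ,
\]
so that $\|z\|_\infty\le\xi$. Let $W^n=\nabla\ell(\theta^*)$ and
$I^n=\En[\sigma'(\eta)zz^T]$, and consider the event
\begin{equation}\label{eq:event}
\|W^n\|_\infty\le\frac{\alpha\lambda}6,\qquad
\max_{k,l}|I^n_{kl}-I^*_{kl}|\le\gamma,\qquad
\En[\xi^2\,\ind(\xi>K)]\le2\gamma .
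\end{equation}
Proposition~\ref{prop:det} shows that this event implies the conclusions, and
Proposition~\ref{prop:prob} bounds its probability.

\begin{proposition}\label{prop:det}
Under A1 and A2, conclusions 1--3 of Theorem~\ref{thm:main} hold at every node for which
\eqref{eq:event} holds.
\end{proposition}

The proof uses one property of the logistic function.

\begin{lemma}\label{lem:sigmoid}
For real $\eta$ and $a$, let $b=\sigma(\eta+a)-\sigma(\eta)$. Then
$|b-\sigma'(\eta)a|\le ab\le|a|$.
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{lem:sigmoid}.}
We have $\sigma'=\sigma(1-\sigma)$, the map $r\mapsto r(1-r)$ is $1$-Lipschitz on
$[0,1]$, and $\sigma$ is increasing. So $|\sigma'(\eta+t)-\sigma'(\eta)|\le|b|$ for $t$
between $0$ and $a$. Integrate over $t$, and note that $ab\ge0$ and $|b|\le1$. \eop

\noindent\textit{Proof of Proposition~\ref{prop:det}.}
Let $\hat\theta$ minimize the criterion in \eqref{eq:lasso} among vectors supported in
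$\cS$. It exists because the criterion is continuous and at least
$\lambda\|\theta\|_1$. Set
\[
u=\hat\theta-\theta^*,\qquad g=\nabla\ell(\hat\theta),\qquad
\varepsilon=\|g-I^*u\|_\infty .
\]
Then $u$ is supported in $\cS$, and optimality gives $\|g_\cS\|_\infty\le\lambda$. Hence
$\|I^*_{\cS\cS}u_\cS\|_\infty\le\lambda+\varepsilon$. By A2 and A1, respectively,
\begin{equation}\label{eq:population}
\|u\|_2\le\frac{\sqrt d\,(\lambda+\varepsilon)}{\Dmin},\qquad
\|g_{\cS^c}\|_\infty\le(1-\alpha)(\lambda+\varepsilon)+\varepsilon .
\end{equation}

We next bound $\varepsilon$. For each observation let $a=z^Tu$ and
$b=\sigma(\eta+a)-\sigma(\eta)$. Then $g-W^n=\En[zb]$, so
\[
\En[ab]=u_\cS^T(g-W^n)_\cS\le2\lambda\|u\|_1 .
\]
Apply Lemma~\ref{lem:sigmoid}, and use $ab\le|a|\le\xi\|u\|_1$ for the observations with
$\xi>K$:
\begin{align*}
\|g-W^n-I^nu\|_\infty
&=\big\|\En[z\{b-\sigma'(\eta)a\}]\big\|_\infty\ \le\ \En[\xi ab]\\
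&\le K\,\En[ab]+\|u\|_1\,\En[\xi^2\,\ind(\xi>K)]\ \le\ 4\gamma\|u\|_1 .
\end{align*}
Also $\|(I^n-I^*)u\|_\infty\le\gamma\|u\|_1$, and
$\|u\|_1\le d(\lambda+\varepsilon)/\Dmin$ by \eqref{eq:population}. Therefore
\[
\varepsilon\ \le\ \frac{\alpha\lambda}6+5\gamma\|u\|_1
\ \le\ \frac{\alpha\lambda}6+\frac{\alpha(\lambda+\varepsilon)}6,
\qquad\text{and so}\qquad \varepsilon\le\frac{2\alpha\lambda}5 .
\]
Now \eqref{eq:population} gives $\|g_{\cS^c}\|_\infty\le(1-\alpha/5)\lambda<\lambda$.
Thus $\hat\theta$ satisfies \eqref{eq:kkt} in every coordinate and solves
\eqref{eq:lasso}. It also gives
$\|u\|_\infty\le\|u\|_2\le\frac75\lambda\sqrt d/\Dmin$, which proves conclusions 2
and~3.

For uniqueness, let $\hat\theta+v$ be any solution. The function $\log(1+e^t)$ is
strictly convex, so $z^Tv=0$ for every observation; otherwise $\hat\theta+v/2$ would
have a smaller criterion. Hence $I^nv=0$, and the gradient at $\hat\theta+v$ is again
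$g$. Since $\|g_{\cS^c}\|_\infty<\lambda$, \eqref{eq:kkt} forces $v_{\cS^c}=0$. Then
\[
\Dmin\|v\|_2^2\le v^T(I^*-I^n)v\le\gamma\|v\|_1^2\le\frac{\Dmin}{30}\|v\|_2^2 ,
\]
so $v=0$. \eop

For the probability bound we use Bernstein's inequality \citep[Chapter~2]{BLM13} in the
following form. If $|Y|\le B$ and $\E Y^2\le\nu$, then for $r>0$ the average of $n$
independent copies of $Y$ satisfies
\begin{equation}\label{eq:bernstein}
P(|\En Y-\E Y|>r)\le2\exp\Big(-\frac{nr^2}{2\nu+2Br}\Big).
\end{equation}

\begin{proposition}\label{prop:prob}
Assume A2, A3, \eqref{eq:lower} and \eqref{eq:upper}, with $C$ large enough in terms of
$\alpha,\Dmin,\Dmax,\delta$. Let $s=(\lambda^2n)^{\delta^*}$. Then \eqref{eq:event}
holds at all nodes with probability at least $1-e^{-\alpha^2s/300}$.
\end{proposition}

\noindent\textit{Proof of Proposition~\ref{prop:prob}.}
Conditions \eqref{eq:lower} and \eqref{eq:upper} say that
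\[
s\ge CL\ge C\log2,\qquad
K\ge C\min(1,\alpha\Dmin/30)\,\{M_0+(\log2d)^{1/\delta}\}.
\]
For large $C$ we thus have $K\ge M_0\ge1$ and, by A3,
\begin{equation}\label{eq:tail}
\E[\xi^4\,\ind(\xi>K)]\le K^4e^{-K^\delta}+\int_K^\infty4t^3e^{-t^\delta}\,dt
\le e^{-K^\delta/2}\le\gamma\le1 .
\end{equation}

Let $X$ range over the variables
\[
z_k\{\sigma(\eta)-y_j\},\qquad \sigma'(\eta)z_kz_l/K,\qquad \xi^2\,\ind(\xi>K)/K,
\]
for all nodes and all $k,l$. There are at most $(p+1)^2q^3\le4e^{3L}$ of them. By
\eqref{eq:logistic} and \eqref{eq:tail}, their means are $0$, $I^*_{kl}/K$ and at most
$\gamma/K$, respectively. Since $K\lambda=\gamma$, the event \eqref{eq:event} holds at
all nodes if
\begin{equation}\label{eq:each}
|\En X-\E X|\le\alpha\lambda/6
\end{equation}
for every $X$. Each $X$ satisfies $|X|\le|z_k|\le K$ when $\xi\le K$ (with any $k$ for
the third kind), and $|X|\le\xi^2$ when $\xi>K$. By A2 and \eqref{eq:tail}, it follows
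that $\E X^2\le\nu:=\Dmax+1$.

Truncate $X$ to $Y=X\,\ind(|X|\le B)$, where $B=s^{2/\delta}/\lambda$. We have
$B\ge1/\lambda\ge K\ge1$, and hence $B^{\delta/2}\ge s$. From
$\lambda^2n=s^{1+2/\delta}$ we get $n=sB/\lambda\le B^{2+\delta/2}$. If $|X|>B$, then
$\xi>\max(K,\sqrt B)$. So, by A3 and for large $C$,
\[
P(\En X\ne\En Y)\le n\exp(-B^{\delta/2})\le B^{2+\delta/2}\exp(-B^{\delta/2})
\le e^{-s/2}.
\]
For large $C$ we also have $s^{2/\delta}\ge12\nu/\alpha$. Then
$|\E X-\E Y|\le\nu/B\le\alpha\lambda/12$. With $r=\alpha\lambda/12$, the denominator in
\eqref{eq:bernstein} is at most $2s^{2/\delta}$, so
\[
P(|\En Y-\E Y|>\alpha\lambda/12)\le2e^{-\alpha^2s/288}.
\]
Thus \eqref{eq:each} fails for a given $X$ with probability at most
$3e^{-\alpha^2s/288}$. It fails for some $X$ with probability at most
$12e^{3L-\alpha^2s/288}$. Since $s\ge CL$, this is at most $e^{-\alpha^2s/300}$ for
large $C$. \eop

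\noindent\textit{Proof of Theorem~\ref{thm:main}.}
Apply Proposition~\ref{prop:det} at each node, on the event of
Proposition~\ref{prop:prob}. \eop

\end{document}
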